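\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Fun}{\operatorname{Fun}}
\newcommand{\out}{\operatorname{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Cutting a Feasible Set into Pieces of Smaller Diameter:\\ Borsuk Numbers Grow Almost Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Borsuk number} $b(d)$ is the least number of pieces that suffices to cut every bounded set in $\R^d$ into sets of smaller diameter. It is at most exponential in $d$, while the known lower bounds have had the form $\exp(c\sqrt d)$ since Kahn and Kalai disproved Borsuk's conjecture in 1993. We prove that
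\[
b(d)\ge \exp\left(c\,d/\log^8 d\right)
\]
for all large $d$, using subsets of $\{0,1\}^d$. Hence $\log b(d)=d^{1-o(1)}$. The proof builds a ternary linear code in which the codewords of maximum weight carry a certificate of their own maximality. Algebraic geometry codes let the Euclidean distance check the certificate, and sparse quantum codes hide it from polynomials of low degree. The polynomial method then bounds the size of every piece.
\end{abstract}

\section{Introduction}

The diameter of the feasible set fixes the scale of most guarantees in online optimization. In Convex Optimization with Nested Evolving Feasible Sets (CONES), introduced by Krishna, Balasundaram and Vaze \cite{cones}, an algorithm must stay inside convex sets $\cX\supseteq S_1\supseteq\cdots\supseteq S_T$ in $\R^d$. Their algorithms move $O(d^{d/2}D)$ within a phase, where $D$ is the diameter of the region that the phase occupies. This estimate goes back to Manselli and Pucci \cite{manselli}. It rests on a second diameter condition: the directions from the current iterate to all later ones make pairwise angles of at most $\pi/2$. In nested convex body chasing, too, progress is measured by the decrease of the diameter \cite{argue}.

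This paper asks how much structure a bound on the diameter imposes in high dimension. Suppose that an adviser who knows the final optimum $x^{\mathsf{OPT}}\in\cX$ of a CONES instance sends a message before the first round. How long must the message be if the remaining candidates for $x^{\mathsf{OPT}}$ are to have smaller diameter than $\cX$? This is Borsuk's partition problem \cite{borsuk}.

To be precise, for a bounded set $X\subset\R^d$ with at least two points, let $b(X)$ be the least number of parts in a partition of $X$ into sets of diameter strictly smaller than $\mathrm{diam}(X)$. The {\bf Borsuk number} is
\begin{equation}\label{defn:borsuk}
b(d)=\max_{X\subset\R^d} b(X).
\end{equation}
The adviser needs $\lceil\log_2 b(\cX)\rceil$ bits. It has been known for three decades that $\log b(d)$ lies between $\Omega(\sqrt d)$ and $O(d)$, and whether $b(d)$ is exponential is a central question on the problem \cite{kalai}. We show that the upper bound on $\log b(d)$ is correct up to a polylogarithmic factor.

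\begin{rem}
Our result concerns the geometry of feasible sets. It does not change the regret or movement rates for CONES, for which see \cite{cones,sarkar}. It also stops short of a bound $b(d)\ge(1+c)^d$.
\end{rem}

\subsection{Related Work}

{\bf Lower bounds.} Borsuk asked whether $b(d)=d+1$. Kahn and Kalai \cite{kk} proved $b(d)\ge 1.2^{\sqrt d}$ for large $d$, using the Frankl--Wilson theorem \cite{fw}. Raigorodskii \cite{raig} raised the base to $1.2255\ldots$. We know of no earlier bound on $\log b(d)$ that grows faster than $\sqrt d$. A separate line of work looks for counterexamples in small dimension. Dimension $64$ was reached in \cite{jb}, and a recent preprint \cite{openai} gives dimension $9$.

{\bf Upper bounds.} Schramm \cite{schramm} and Bourgain and Lindenstrauss \cite{bl} proved $b(d)\le(\sqrt{3/2}+o(1))^d$. See \cite{abpr} and its references for recent work on upper bounds.

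{\bf The polynomial method.} Our bound on the size of a piece is the rank argument of Croot, Lev and Pach \cite{clp} and Ellenberg and Gijswijt \cite{eg}, applied to differences as in Green's work \cite{green}. We phrase it through the finite-degree Zariski closure of Nie and Wang \cite{nw}.

{\bf Codes and secret sharing.} The hope that algebraic geometry codes could give large Borsuk numbers is discussed in \cite{kalai}. We use their multiplication property, as is done in secure computation \cite{cc} and in hardness of approximation \cite{rubinstein}. Our certificate is a circuit protected against probing in the spirit of \cite{isw}. It multiplies shared bits through a pair of dual codes \cite{cdm}, and it checks long parities through Tseitin constraints on expanders \cite{urquhart}, much as in \cite{bfhs}. The use of closed sets of variables, and of one characteristic against another, comes from proof complexity \cite{ar}.

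\subsection{Our Contributions}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for every sufficiently large $d$ there is a set $X\subseteq\{0,1\}^d$ with
\[
b(X)\ge\exp\left(\frac{c\,d}{\log^8 d}\right).
\]
\end{theorem}

The same bound holds for the polytope $\cX=\mathrm{conv}(X)$, which has the same diameter as $X$. The proof has two new parts.

\begin{enumerate}[leftmargin=*]
\item We give a system of $O(m\log^4m)$ quadratic equations over $\F_3$ which certifies that a vector in $\{0,1\}^m$ has at least $k$ zeros. For $k$ a power of $3$, polynomials of low degree cannot tell from a solution whether there are $k$ zeros or a larger multiple of $k$ (Theorem \ref{thm:cert}).

\item We turn this certificate into a Euclidean point set, with only a constant factor loss in the dimension. The pairs of points that differ by a certificate for exactly $k$ zeros realize the diameter, and every large subset contains such a pair (Theorem \ref{thm:code}).
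\end{enumerate}

\section{Assumptions and Notations}

The norm $\|\cdot\|$ is Euclidean, $[m]=\{1,\dots,m\}$, and $|x|$ is the Hamming weight. All implied constants are absolute. Polynomials and their degrees are over $\F_3$ unless stated otherwise. If $R$ is a space of $\F_3$-valued functions and $W$ is an $\F_3$-vector space, we regard $R\otimes W$ as a space of $W$-valued functions. If $k$ is a power of $3$ and $x\ge0$ is an integer, Lucas' theorem gives
\begin{equation}\label{eq:lucas}
\binom{x}{k-1}\equiv \mathbf 1[k\text{ divides }x+1]\pmod 3 .
\end{equation}
We use three published results.

{\bf Fact 1 (Curves with many points \cite{gs}).} Let $q=3^{10}$. There is a sequence of smooth projective absolutely irreducible curves over $\F_q$ whose genera $g$ tend to infinity with bounded consecutive ratios, each having at least $103g$ rational points. (In the tower of \cite{gs}, the number of points divided by $g$ tends to $\sqrt q-1=242$.)

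{\bf Fact 2 (Expanders \cite{lps}).} For some constant $\Delta\ge200$ there is a sequence of connected $\Delta$-regular graphs with second eigenvalue at most $\Delta/10$, whose sizes tend to infinity with bounded consecutive ratios. In such a graph on $s$ vertices, the number $e(A)$ of edges inside a vertex set $A$ satisfies
\begin{equation}\label{eq:mixing}
2e(A)\le\Delta|A|\left(\frac{|A|}{s}+\frac1{10}\right).
\end{equation}

{\bf Fact 3 (Sparse quantum codes \cite[Theorem 1]{pk}).} For every $\theta\ge3$ there is a binary CSS code with checks of bounded weight, length $N=O(\theta\log\theta)$, dimension $1\le\kappa=O(\log\theta)$ and distance at least $\theta$. This means the following. There are mutually orthogonal subspaces $U_0,U_0'\subseteq\F_2^N$, each spanned by vectors of weight $O(1)$, with $\dim U_0+\dim U_0'=N-\kappa$. Every vector in $U_0'^\perp\setminus U_0$ or in $U_0^\perp\setminus U_0'$ has weight at least $\theta$. (These are the lifted product codes of \cite{pk} with lift size $\Theta(\theta)$.)

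\section{Basic Tradeoff in Borsuk's Problem}

Our points are indexed by an $\F_3$-vector space $V$, and the distance between two points depends only on the difference of their indices. We need a set of differences $S\subseteq V\setminus\{0\}$ with two properties. It must be \emph{unavoidable}: every large subset of $V$ has two elements whose difference is in $S$. It must also be \emph{extremal}: the differences in $S$ realize the diameter. The following notion gives the first property.

\begin{definition}\label{defn:closure}
The {\bf degree-$r$ closure} $\cl_r(S)$ of $S\subseteq V$ is the set of common zeros of all polynomials of degree at most $r$ that vanish on $S$.
\end{definition}

\begin{lemma}\label{lem:rank}
Let $\dim V=N$, $S\subseteq V\setminus\{0\}$ and $0\in\cl_r(S)$. If no two elements of $A\subseteq V$ have their difference in $S$, then $|A|\le 2e^{-r^2/(8N)}|V|$.
\end{lemma}

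The two properties pull against each other. Words with a prescribed, linear number of zero coordinates can be unavoidable, but they are not extremal for the Hamming distance. Words with no zero coordinate are extremal, but fixing one coordinate avoids them. Kahn and Kalai make an intermediate weight extremal by passing from $x$ to $x\otimes x$. This squares the dimension, which is the source of the exponent $\sqrt d$.

We keep the Hamming distance over a large constant alphabet and perturb it slightly. A small perturbation can be chosen freely.

\begin{lemma}\label{lem:embed}
Let $\Sigma$ be a finite $\F_3$-vector space and let $\cB\subseteq\Sigma\setminus\{0\}$ satisfy $\cB=-\cB$. Put
\begin{equation}\label{eq:phi}
\phi(a)=\mathbf 1[a\ne0]-\frac{1}{|\Sigma|}\,\mathbf 1[a\in\cB].
\end{equation}
There is a map $\iota:\Sigma\to\{0,1\}^{3|\Sigma|^2}$ with $\|\iota(a)-\iota(a')\|^2=\frac43|\Sigma|^2\phi(a-a')$ for all $a,a'\in\Sigma$.
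\end{lemma}

Lemmas \ref{lem:rank} and \ref{lem:embed} are proved in Section \ref{app:basic}. A symbol in $\cB$ will stand for a failed check. In our code, every word either fails half of its checks, or carries a correct certificate that an $\varepsilon$ fraction of its own symbols are zero. If $\varepsilon\le1/(2|\Sigma|)$, the certified words with exactly that many zeros are extremal. The work lies in keeping these words unavoidable.

\section{A Certificate that Hides the Count}

A \emph{quadratic system of size $M$} consists of at most $M$ equations
\begin{equation}\label{eq:system}
A_j(w)B_j(w)=C_j(w),\qquad w\in\F_3^M,
\end{equation}
where $A_j,B_j,C_j$ are linear forms. Its solution set $\Omega$ contains $0$. We call the first $m$ coordinates of $w$ the \emph{inputs} and denote them by $\tau_1,\dots,\tau_m$. Let $Z(w)=\{i\in[m]:\tau_i=0\}$.

\begin{theorem}\label{thm:cert}
There is an absolute constant $C\ge1$ with the following property. Let $k<m$ be powers of $3$. There are a quadratic system of size $M=O(m\log^4m)$ and vector spaces $R_0\subseteq R_1\subseteq\cdots$ of functions $\Omega\to\F_3$ such that:
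\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $w\in\Omega$ has $\tau\in\{0,1\}^m$ and $|Z(w)|\ge k$.
\item $R_0$ contains the constants, and $w_jR_e\subseteq R_{e+1}$ for every coordinate $w_j$.
\item Let $2Ce<k$, and let $w^0\in\Omega$ have $|Z(w^0)|$ divisible by $k$. If $u\in R_e$ vanishes at every $w\in\Omega$ with $Z(w)\subseteq Z(w^0)$ and $|Z(w)|=k$, then $u(w^0)=0$.
\item Let $\Omega'=\{w\in\Omega:Z(w)\supseteq[k]\}$, and let $R_e'$ be the restriction of $R_e$ to $\Omega'$. Let $W_1,\dots,W_m$ be subspaces of a finite $\F_3$-vector space $W$. Suppose that $u\in R_e'\otimes W$ satisfies
\[
u(w)\in\sum_{i\in Z(w)}W_i\qquad\text{for all }w\in\Omega'\text{ with }|Z(w)|\le k+Ce .
\]
Then $u=\sum_{i=1}^m u_i$ on all of $\Omega'$, where $u_i\in R_e'\otimes W_i$ and $u_i(w)=0$ whenever $\tau_i=1$.
\end{enumerate}
\end{theorem}

By (b), $R_e$ contains every polynomial of degree at most $e$. Part (c) is the hiding property. Part (d) will let us store the certificate in the same symbols whose zeros it counts.

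The proof of Theorem \ref{thm:cert} is given in Section \ref{app:cert}. The wires of an ordinary counting circuit would display the count. We therefore replace each wire by a secret sharing over $\F_2$, since long parities have high degree over $\F_3$. A wire that depends on $\theta$ inputs is shared so that fewer than $\theta$ shares reveal nothing. Fact 3 allows shared bits to be multiplied at a cost that is almost linear in $\theta$.

\section{A Code whose Heaviest Words are Unavoidable}\label{sec:code}

Let $q=3^{10}$ and
\[
\Sigma=\F_q^{103}\times\F_q^{103\times103},\qquad
\cB=\{(a,b)\in\Sigma:\ b\ne aa^{\top}\text{ and }b\ne-aa^{\top}\}.
\]
Then $0\notin\cB$ and $\cB=-\cB$. Let $\phi$ be given by \eqref{eq:phi}. Fix a power of three $\gamma\ge\max\{2|\Sigma|,\,101(2C+1)\}$. Let $k$ be a large power of $3$, put $m=\gamma k$, and take the system of Theorem \ref{thm:cert}. The code is defined in three steps.

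{\bf D1 (Points).} By Fact 1, choose a curve of genus $g$ with $M\le g=O(M)$. Let $n$ be the least multiple of $m$ with $n\ge100g$, so that $n\le101g$. Choose distinct rational points as follows: a point $P_\infty$, one point $Q_j$ for each equation in \eqref{eq:system}, and $n$ further points called \emph{positions}. Partition the positions in two ways. The first partition has $m$ \emph{groups} of size $n/m$, and $i(P)\in[m]$ denotes the group of $P$. The second has $101$ classes of size at most $g$, and $\beta(P)\in[101]$ denotes the class of $P$.

{\bf D2 (Functions).} Let $\cL$ and $\cL_2$ be the spaces of rational functions on the curve with no pole outside $P_\infty$, and a pole of order at most $4g$ and $8g$ respectively at $P_\infty$. A product of two functions in $\cL$ lies in $\cL_2$. A nonzero function in $\cL_2$ has at most $8g$ zeros. By the Riemann--Roch theorem, the values of a function in $\cL$ can be prescribed freely at any $2g$ rational points other than $P_\infty$.

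{\bf D3 (Words).} Let $V$ be the $\F_3$-vector space of all triples $v=(w,f,h)\in\F_3^M\times\cL^{103}\times\cL_2^{103\times103}$ that satisfy the linear conditions
\begin{align}
f_{\beta(P)}(P)&=\tau_{i(P)}, & f_{102}(Q_j)&=A_j(w),\quad f_{103}(Q_j)=B_j(w),\label{eq:linf}\\
h_{\beta(P),s}(P)&=f_s(P), & h_{102,103}(Q_j)&=C_j(w),\label{eq:linh}
\end{align}
for all positions $P$, all $s\in[103]$ and all $j$. The \emph{symbol} of $v$ at a position $P$ is $v(P)=(f(P),h(P))\in\Sigma$. The \emph{weight} of $v$ is
\[
F(v)=\sum_{P}\phi(v(P)).
\]
Note that $n=O(M)$ and $\dim V=O(M)$.

\begin{definition}\label{defn:honest}
A word $v=(w,f,h)\in V$ is {\bf honest} if $h=ff^{\top}$. We write $S$ for the set of honest words with $|Z(w)|=k$.
\end{definition}

\begin{theorem}\label{thm:code}
The set $S$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F(v)\le n(1-k/m)$ for all $v\in V$, with equality for $v\in S$.
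\item $0\in\cl_r(S)$ for $r=\lfloor(k-1)/(4C)\rfloor$.
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{thm:code} is given in Section \ref{app:code}. Part (i) follows from the bound on the number of zeros in D2. The difficulty in (ii) is that a nonzero honest word has few zero symbols, so one cannot reach $0$ from $S$ by adding zeros gradually. We show instead that a polynomial of low degree which vanishes on the honest words with few zeros is a combination of the constraints. The constraints hold at $0$.

Theorem \ref{thm:main} follows by combining Theorem \ref{thm:code} with Lemmas \ref{lem:rank} and \ref{lem:embed}. This is done in Section \ref{app:main}, where we also derive the following version for the angle condition mentioned in the introduction.

\begin{corollary}\label{cor:angles}
For large $d$ there is a finite set of unit vectors in $\R^{d+1}$, with pairwise angles at most $\pi/2$, that cannot be partitioned into fewer than $\exp(cd/\log^8d)$ sets with pairwise angles less than $\pi/2$.
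\end{corollary}

\begin{rem}
Fact 3 is needed only to make the loss polylogarithmic. Take a CSS code of dimension one, large constant length $N$ and distance at least $c_0N$ \cite{cs}, and concatenate it with itself $t$ times. The result has distance at least $(c_0N)^t$, and its checks have total weight at most $tN^{t+1}$. Using it in Lemma \ref{lem:sharing} gives $M=O(m^{1+\epsilon})$ for any fixed $\epsilon>0$. This already yields $\log b(d)=d^{1-o(1)}$.
\end{rem}

\section{Conclusion}

We have shown that $\Omega(d/\log^8d)\le\log b(d)\le O(d)$, where the previous lower bound was of order $\sqrt d$. Our constants are very large, so the construction says nothing about small dimensions. Whether $b(d)$ is truly exponential remains open. A certificate of size $M$ with the properties in Theorem \ref{thm:cert} gives $b(O(M))\ge\frac12\exp(\Omega(m^2/M))$. The whole logarithmic loss therefore comes from the certificate, and one of size $O(m)$ would settle the question.

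\section{Proof of Lemma \ref{lem:rank} and Lemma \ref{lem:embed}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Identify $V$ with $\F_3^N$. On polynomials of degree at most $r$, evaluation at $0$ is a linear combination of evaluations at points of $S$. So there is a function $\nu:V\to\F_3$, supported on $S\cup\{0\}$, with $\nu(0)=1$ and $\sum_s\nu(s)p(s)=0$ whenever $\deg p\le r$. Write
\[
\nu(x)=\sum_{s\in V}\nu(s)\prod_{i=1}^N\left(1-(x_i-s_i)^2\right).
\]
In the product, a monomial in $x$ of degree at least $2N-r$ has a coefficient of degree at most $r$ in $s$. Hence $\deg\nu<2N-r$.

Every monomial of $\nu(x-y)$ has exponents at most $2$, and has degree less than $N-r/2$ in $x$ or in $y$. The rank of the matrix $(\nu(x-y))_{x,y\in V}$ is therefore at most twice the number of vectors in $\{0,1,2\}^N$ with sum less than $N-r/2$. By Hoeffding's inequality, the rank is at most $2\cdot3^Ne^{-r^2/(8N)}$. The submatrix indexed by $A\times A$ is the identity, which proves the lemma.
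\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
For each linear form $\lambda:\Sigma\to\F_3$, put
\[
n_\lambda=|\Sigma|+\sum_{a\in\cB}\cos\frac{2\pi\lambda(a)}3 .
\]
Each pair $\pm a$ contributes $2$ or $-1$, so $n_\lambda$ is a nonnegative integer. Since $\cB=-\cB$, orthogonality of characters gives
\[
\sum_\lambda n_\lambda\cos\frac{2\pi\lambda(a)}3=|\Sigma|^2\,\mathbf 1[a=0]+|\Sigma|\,\mathbf 1[a\in\cB]=|\Sigma|^2(1-\phi(a)).
\]
In particular, $\sum_\lambda n_\lambda=|\Sigma|^2$. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\R^3$, and let $\iota(a)$ consist of $n_\lambda$ copies of $\mathbf e_{\lambda(a)}$ for each $\lambda$. The claim follows from $\|\mathbf e_s-\mathbf e_t\|^2=\frac43\bigl(1-\cos\frac{2\pi(s-t)}3\bigr)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cert}}\label{app:cert}

\subsection{Construction of the System}

\begin{lemma}\label{lem:sharing}
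For every $\theta\ge3$ there are $N=O(\theta\log\theta)$, subspaces $U,U'\subseteq\F_2^N$ and vectors $\bar x,\bar x'\in\F_2^N$ such that
\[
U'^\perp=U\oplus\langle\bar x\rangle,\qquad U^\perp=U'\oplus\langle\bar x'\rangle,\qquad \bar x\cdot\bar x'=1 .
\]
Every vector in $\bar x+U$ or $\bar x'+U'$ has weight at least $\theta$, and $U,U'$ have bases of total weight $O(\theta\log^2\theta)$.
\end{lemma}

\begin{proof}
Take $U_0,U_0'$ from Fact 3. The inner product is a perfect pairing between $U_0'^\perp/U_0$ and $U_0^\perp/U_0'$. Choose representatives $\bar x_1,\dots,\bar x_\kappa$ and $\bar x_1',\dots,\bar x_\kappa'$ of dual bases. Put $U=U_0+\langle\bar x_2,\dots,\bar x_\kappa\rangle$, $U'=U_0'$, $\bar x=\bar x_1$ and $\bar x'=\bar x_1'$. The displayed identities follow. The two cosets lie in $U_0'^\perp\setminus U_0$ and $U_0^\perp\setminus U_0'$ respectively, which gives the weight bound. The bases have total weight $O(N)+\kappa N$.
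\end{proof}

If $x\in\alpha\bar x+U$ and $x'\in\alpha'\bar x'+U'$ with $\alpha,\alpha'\in\F_2$, then
\begin{equation}\label{eq:mult}
x\cdot\bar x'=\alpha,\qquad \bar x\cdot x'=\alpha',\qquad x\cdot x'=\alpha\alpha' .
\end{equation}
Call $\tau\in\{0,1\}^m$ \emph{valid} if $|\tau|\le m-k$.

{\bf Step A: A counting circuit.} Place the inputs at the leaves of a complete ternary tree. Each node of height $j\ge1$ has a \emph{block} of $3^j$ inputs below it. The binary expansion of the weight of this block is computed from those of the three children by $O(j)$ gates. At the root, $O(\log m)$ more gates compute $\mathbf 1[|\tau|>m-k]$. All gates can be taken to be two-input XOR or AND gates, with no constants. For a gate $G$, let $I_G$ be the block of its node. The two arguments of $G$ depend only on the inputs in $I_G$. Each argument is an input or the output of a gate whose block is contained in $I_G$.

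{\bf Step B: Shares.} For each gate $G$, apply Lemma \ref{lem:sharing} with $\theta=|I_G|$ and introduce two vectors $x_G,x_G'\in\F_2^N$ of \emph{share bits}. Define
\[
\out(G)=\begin{cases}x_G\cdot x_G'&\text{if $G$ is an AND gate},\\ x_G\cdot\bar x'+\bar x\cdot x_G'&\text{if $G$ is an XOR gate},\end{cases}
\]
and put $\out(i)=\tau_i$ for an input $i$. Impose the following equations over $\F_2$:
\begin{itemize}[nosep]
\item $x_G$ is orthogonal to each basis vector of $U'$, and $x_G'$ to each basis vector of $U$;
\item $x_G\cdot\bar x'=\out(G_1)$ and $\bar x\cdot x_G'=\out(G_2)$, where $G_1,G_2$ feed into $G$;
\item $\out(G)=0$ for the final gate.
\end{itemize}
By \eqref{eq:mult} and induction along the circuit, these equations hold if and only if $\tau$ is valid and
\begin{equation}\label{eq:cosets}
x_G\in\alpha_G(\tau)\bar x+U,\qquad x_G'\in\alpha_G'(\tau)\bar x'+U'
\end{equation}
for every $G$, where $\alpha_G(\tau),\alpha_G'(\tau)$ are the true values of the arguments of $G$. Each equation says that a sum of monomials of degree one or two is zero. The total number of monomials is
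\[
\sum_{j=1}^{\log_3m}\frac m{3^j}\cdot O(j)\cdot O(3^jj^2)=O(m\log^4m).
\]

{\bf Step C: Flows.} Write one such equation as $\sum_v\delta_v=0$. Add zero terms, increasing their number by at most a constant factor, so that the terms are indexed by the vertices $v$ of a graph from Fact 2. Introduce a \emph{flow bit} $\xi_\eta$ for each edge $\eta$, and replace the equation by
\begin{equation}\label{eq:flow}
\sum_{\eta\ni v}\xi_\eta=\delta_v\pmod 2\qquad\text{for every vertex }v.
\end{equation}
The graph is connected, so \eqref{eq:flow} is solvable exactly when $\sum_v\delta_v=0$. Its solutions then form a coset of the cycle space. We do this for each equation, with a separate graph.

{\bf Step D: Equations over $\F_3$.} From now on, a \emph{bit} is an input, a share bit or a flow bit. Represent each bit by a variable $b\in\F_3$ with $b\cdot b=b$. One equation \eqref{eq:flow} involves at most $\Delta+2$ bits. For every product of two or more of these bits, add a variable and define it as the product of a bit and a shorter product. The indicator that \eqref{eq:flow} fails is a multilinear polynomial over $\F_3$ with no constant term. So \eqref{eq:flow} becomes a homogeneous linear equation in the variables.

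We obtain a quadratic system of size $M=O(m\log^4m)$ that satisfies part (a). Every coordinate of a solution is a function of at most $\Delta+2$ bits, and we identify a solution with its bits. Let $\Omega_\tau$ be the set of solutions with input $\tau$.

The bits form three \emph{layers}: inputs (layer $0$), share bits (layer $1$) and flow bits (layer $2$). For $t=1,2$, once the lower layers of a solution are fixed, layer $t$ ranges over a coset of a fixed $\F_2$-space $K_t$. Here $K_1$ is the product of the spaces $U,U'$ in \eqref{eq:cosets}, and $K_2$ is the product of the cycle spaces.

\subsection{Closed Sets of Bits}

\begin{definition}\label{defn:closed}
Let $J$ be a set of bits. A vertex is {\bf active} for $J$ if at least $\Delta/5$ of its edges have their flow bits in $J$. The set $J$ is {\bf closed} if:
\begin{enumerate}[label=(\roman*),nosep]
\item for each active vertex $v$, $J$ contains all flow bits at $v$ and the bits occurring in $\delta_v$;
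\item whenever $J$ contains at least $|I_G|/2$ bits of $x_G$, or of $x_G'$, it contains all inputs in $I_G$.
\end{enumerate}
Intersections of closed sets are closed. We write $\bar J$ for the smallest closed set containing $J$.
\end{definition}

\begin{lemma}\label{lem:small}
The set $\bar J$ contains at most $69|J|$ inputs.
\end{lemma}

\begin{proof}
Apply rule (i) one vertex at a time until it adds nothing. Consider a graph with $s$ vertices in which $J$ has $t$ edges. If $t=0$, no vertex becomes active. Otherwise, let $A$ consist of the first $\lfloor s/10\rfloor$ vertices to be processed, or of all of them if there are fewer. Each vertex of $A$ has at least $\Delta/5$ edges that lie in $J$ or lead to an earlier vertex of $A$. By \eqref{eq:mixing},
\[
\frac{\Delta|A|}5\le2t+e(A)\le2t+\frac{\Delta|A|}{10},
\]
so $|A|\le20t/\Delta\le t/10$. Thus either at most $t/10$ vertices become active, or $s\le t+10$. In both cases there are at most $11t$ active vertices.

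Each active vertex contributes at most two bits of layers $0$ and $1$. So after rule (i) we have at most $23|J|$ such bits. Rule (ii) adds at most two inputs per share bit, and the added inputs trigger neither rule.
\end{proof}

We identify a set $\lambda$ of bits in layer $t$ with its indicator vector, and write $\chi_\lambda=\prod_{b\in\lambda}(-1)^b$. This is a function from $\Omega$ to $\{\pm1\}\subset\F_3$.

\begin{lemma}\label{lem:split}
Let $J,J'$ be closed and $t\in\{1,2\}$. Let $\lambda\subseteq J\cup J'$ be a set of bits in layer $t$ with $\lambda\in K_t^\perp$. Then $\chi_\lambda=\psi\psi'$ on $\Omega$, where $\psi$ is a $\pm1$-valued function of the bits of $J$ in layers below $t$, and $\psi'$ is such a function for $J'$.
\end{lemma}

\begin{proof}
Let $t=1$. It is enough to treat the part of $\lambda$ in a single vector $x_G$, the case of $x_G'$ being symmetric. This part lies in $U^\perp=U'\cup(\bar x'+U')$. If it lies in $U'$, its character equals $1$ on $\Omega$. Otherwise its character equals $(-1)^{\alpha_G(\tau)}$, and it has at least $|I_G|$ elements. At least half of these lie in one of $J,J'$. By rule (ii), that set contains all the inputs on which $\alpha_G$ depends.

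Let $t=2$. It is enough to treat a single graph, with $s$ vertices. An edge set orthogonal to the cycle space is a cut. So $\lambda$ is the set of edges leaving some vertex set $A$ with $|A|\le s/2$, and \eqref{eq:flow} gives $\chi_\lambda=\prod_{v\in A}(-1)^{\delta_v}$. By rule (i), it suffices to show that every vertex of $A$ is active for $J$ or for $J'$.

Let $A'\subseteq A$ be the set of vertices that are active for neither, and suppose $A'\ne\emptyset$. An edge leaving $A'$ either leaves $A$ or ends at an active vertex. In both cases it lies in $J\cup J'$. Hence fewer than $2\Delta|A'|/5$ edges leave $A'$. But by \eqref{eq:mixing} their number is
\[
\Delta|A'|-2e(A')\ge\Delta|A'|\left(1-\frac12-\frac1{10}\right)=\frac{2\Delta|A'|}5,
\]
a contradiction.
\end{proof}

Let $w_J$ be the restriction of $w$ to $J$, and let $K_t^J$ be the space of vectors in $K_t$ that vanish on $J$.

\begin{lemma}\label{lem:local}
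Let $J$ be closed and $w\in\Omega$. Let $\tau'$ be a valid input that agrees with $w$ on the inputs in $J$. Then the solutions $w'\in\Omega_{\tau'}$ with $w'_J=w_J$ are obtained by choosing layer $1$ from a coset of $K_1^J$, and then layer $2$ from a coset of $K_2^J$. In particular, there are exactly $|K_1^J||K_2^J|$ of them.
\end{lemma}

\begin{proof}
Suppose the layers of $w'$ below $t$ have been chosen and agree with $w$ on $J$. Layer $t$ of $w'$ ranges over a coset of $K_t$. The projection of this coset to $J$ is determined by the values on it of the characters $\chi_\lambda$ with $\lambda\subseteq J$ and $\lambda\in K_t^\perp$. By Lemma \ref{lem:split} with $J'=J$, these values are the same as for $w$. So the coset has a point that agrees with $w$ on $J$, and such points form a coset of $K_t^J$.
\end{proof}

\subsection{Averaging Operators}

A power of $2$ is invertible in $\F_3$, so we can average $\F_3$-valued functions over the sets in Lemma \ref{lem:local}. Let $\cQ\subseteq\{0,1\}^m$ be a subcube that consists of valid inputs, and fix a \emph{default} $\tau^*\in\cQ$. We work with functions on $\Omega(\cQ)=\bigcup_{\tau\in\cQ}\Omega_\tau$. Let $\Fun(J)$ denote the functions that depend only on $w_J$. For closed $J$, define
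\[
(E_Ju)(w)=\text{the average of $u$ over }\{w'\in\Omega:\ w'_J=w_J,\ \ \tau_i'=\tau_i^*\text{ for all inputs }i\notin J\}.
\]
The input of $w'$ lies in $\cQ$, so $E_J$ is well defined. It maps into $\Fun(J)$, fixes every function in $\Fun(J)$, and commutes with multiplication by such functions.

\begin{lemma}\label{lem:average}
If $J,J'$ are closed, then $E_J\Fun(J')\subseteq\Fun(J')$. Consequently, if $J_1,\dots,J_s$ are closed and $u\in\sum_i\Fun(J_i)$, then
\begin{equation}\label{eq:kill}
(1-E_{J_s})\cdots(1-E_{J_1})\,u=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ depend only on the bits of $J'$ in layers up to $t$. We use induction on $t$. If $t=0$, then $E_Ju$ is $u$ with some inputs replaced by their defaults, and this lies in $\Fun(J')$.

Let $t\ge1$. The characters span all $\F_3$-valued functions of a set of bits. So we may assume $u=\chi_\lambda u_0$, where $\lambda\subseteq J'$ lies in layer $t$, and $u_0$ depends only on bits of $J'$ in lower layers. If $\lambda$ is not orthogonal to $K_t^J$, then averaging over layer $t$ gives $E_Ju=0$.

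Otherwise $\lambda=\mu+\lambda^*$ with $\mu\in K_t^\perp$ and $\lambda^*\subseteq J$. Then $\mu\subseteq J\cup J'$, and Lemma \ref{lem:split} gives $\chi_\mu=\psi\psi'$. The function $\chi_\lambda\psi'=\chi_{\lambda^*}\psi$ lies in both $\Fun(J')$ and $\Fun(J)$. Therefore
\[
E_Ju=\chi_\lambda\psi'\cdot E_J(\psi'u_0),
\]
which lies in $\Fun(J')$ by induction.

For \eqref{eq:kill}, note that every factor preserves $\Fun(J_i)$, and the factor $1-E_{J_i}$ annihilates it.
\end{proof}

\subsection{Proof of Parts (b), (c) and (d)}

Put $C=69(\Delta+2)$. Call $\bar J$ an \emph{$e$-view} if $|J|\le(\Delta+2)e$. By Lemma \ref{lem:small}, an $e$-view contains at most $Ce$ inputs. Let $R_e$ be the span of the functions on $\Omega$ that depend only on a single $e$-view.

\begin{proof}[Proof of (b)]
The constants lie in $R_0$, and each coordinate $w_j$ lies in $R_1$. Since $\bar J\cup\bar J'\subseteq\overline{J\cup J'}$, we have $R_eR_{e'}\subseteq R_{e+e'}$.
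\end{proof}

\begin{proof}[Proof of (c)]
Let $\tau^0$ be the input of $w^0$, and write $|Z(w^0)|=k+s$. Then $k$ divides $s$, and we may assume $s>0$. Take any $u'\in R_e$. For valid $\tau$, let $H(\tau)$ be the sum of $uu'$ over $\Omega_\tau$.

By Lemma \ref{lem:local}, if $J$ is closed, the sum over $\Omega_\tau$ of a function of $w_J$ depends only on the inputs in $J$. Since $uu'\in R_{2e}$, the function $H$ agrees on valid inputs with a multilinear polynomial of degree at most $2Ce\le k-1$.

Choose $Z_1\subseteq Z(w^0)$ of size $s+k-1$. Let $\mathcal T$ be the set of inputs obtained from $\tau^0$ by changing exactly $s$ coordinates in $Z_1$ to $1$. A product of $j\le k-1$ distinct variables from $Z_1$ sums over $\mathcal T$ to $\binom{s+k-1-j}{k-1}$. By \eqref{eq:lucas} this equals $\mathbf 1[j=0]$, which is the value of the product at $\tau^0$. Hence $H(\tau^0)=\sum_{\tau\in\mathcal T}H(\tau)$. Every $\tau\in\mathcal T$ has exactly $k$ zeros, all in $Z(w^0)$, so $u$ vanishes on $\Omega_\tau$. Thus $H(\tau^0)=0$.

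Now use the averaging operators with $\cQ=\{\tau^0\}$. Let $J$ be an $e$-view, and let $u'$ range over the indicators of the values of $w_J$. We find that $E_Ju=0$ on $\Omega_{\tau^0}$. This holds for every $e$-view, so \eqref{eq:kill} gives $u=0$ on $\Omega_{\tau^0}$.
\end{proof}

\begin{proof}[Proof of (d)]
Let $\cQ=\{\tau:\tau_1=\cdots=\tau_k=0\}$, so that $\Omega(\cQ)=\Omega'$. Take the default $\tau^*\in\cQ$ with $\tau_i^*=1$ for all $i>k$. The operators $E_J$ act on $W$-valued functions coordinatewise.

Let $J$ be an $e$-view and $w\in\Omega'$. Every $w'$ in the average defining $(E_Ju)(w)$ has
\[
Z(w')=[k]\cup(Z(w)\cap J).
\]
This set has at most $k+Ce$ elements, is contained in $Z(w)$, and is determined by $w_J$. By hypothesis, $(E_Ju)(w)$ lies in the sum of the spaces $W_i$ over this set. Choose one such decomposition for each value of $w_J$. This writes $E_Ju=\sum_iu_i$, where $u_i\in\Fun(J)\otimes W_i$ vanishes whenever $\tau_i=1$.

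So $E_Ju$ has the required form, and $(1-E_J)u$ again satisfies the hypothesis of (d). Repeat this for all $e$-views in turn. By \eqref{eq:kill}, the last remainder is zero.
\end{proof}

\section{Proof of Theorem \ref{thm:code}}\label{app:code}

\begin{proof}[Proof of (i)]
Let $v=(w,f,h)$ be honest. At $Q_j$, conditions \eqref{eq:linf} and \eqref{eq:linh} give $A_j(w)B_j(w)=C_j(w)$. So $w\in\Omega$. At a position $P$, they give $\tau_{i(P)}f(P)=f(P)$. If $\tau_{i(P)}=0$, then $f(P)=0$ and hence $v(P)=0$. If $\tau_{i(P)}=1$, then $v(P)\ne0$ by \eqref{eq:linf}. No symbol of $v$ lies in $\cB$. By Theorem \ref{thm:cert}(a),
\[
F(v)=\frac nm\bigl(m-|Z(w)|\bigr)\le n\left(1-\frac km\right),
\]
with equality for $v\in S$. If $h=-ff^\top$, then $-v$ is honest, and the same bound holds because $F(v)=F(-v)$.

In the remaining case, each of the matrices $h-ff^\top$ and $h+ff^\top$ has an entry that is a nonzero function in $\cL_2$. So $v(P)\in\cB$ at all but at most $16g\le n/2$ positions. Since $k/m=1/\gamma\le1/(2|\Sigma|)$,
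\[
F(v)\le n-\frac{n}{2|\Sigma|}\le n\left(1-\frac km\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
{\bf Step A: Parametrizing honest words.} Condition \eqref{eq:linf} prescribes at most $g$ values of each $f_s$, linearly in $w$. So there is an $\F_3$-linear map $\mathrm{Enc}:\F_3^M\to\cL^{103}$ such that $f=\mathrm{Enc}(w)$ satisfies \eqref{eq:linf}. Let $Y$ be the space of solutions $f$ of \eqref{eq:linf} for $w=0$. For $(w,y)\in\F_3^M\times Y$, put $f=\mathrm{Enc}(w)+y$ and
\[
z_i(w,y)=\bigl(f_s(P):\ i(P)=i,\ s\ne\beta(P)\bigr),\qquad i\in[m].
\]
We regard $z_i$ as a list of $\F_3$-linear forms in $(w,y)$. If $Z\subseteq[m]$ and $|Z|\le m/101$, the groups in $Z$ contain at most $g$ positions. Since $2g$ values of each function can be prescribed,
\begin{equation}\label{eq:onto}
y\mapsto(z_i(0,y))_{i\in Z}\quad\text{is onto whenever }|Z|\le m/101 .
\end{equation}

Call $(w,y)$ \emph{admissible} if $w\in\Omega$ and $z_i(w,y)=0$ for all $i\in Z(w)$. In that case $(w,f,ff^\top)$ satisfies \eqref{eq:linf} and \eqref{eq:linh}, so it is an honest word. The map $(w,y)\mapsto(w,f,ff^\top)$ has degree at most two over $\F_3$ and sends $(0,0)$ to $0$. A polynomial on $V$ extends to the ambient space of D3 without increase of degree. It therefore suffices to prove the following claim:

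\smallskip
\emph{If $p(w,y)$ has degree at most $2r$ and vanishes at all admissible pairs with $|Z(w)|=k$, then $p(0,0)=0$.}
\smallskip

{\bf Step B: From exactly $k$ zeros to few zeros.} Call an admissible pair \emph{small} if $|Z(w)|\le m/101$. Let $(w^0,y^0)$ be small, with $|Z(w^0)|$ divisible by $k$. By \eqref{eq:onto} there is an affine map $w\mapsto y(w)$ with $y(w^0)=y^0$ and $z_i(w,y(w))=0$ for all $w$ and all $i\in Z(w^0)$.

The function $u(w)=p(w,y(w))$ lies in $R_{2r}$. It vanishes at every $w\in\Omega$ with $Z(w)\subseteq Z(w^0)$ and $|Z(w)|=k$, because $(w,y(w))$ is then admissible. Since $4Cr<k$, Theorem \ref{thm:cert}(c) gives $p(w^0,y^0)=0$.

Next, let
\[
\pi(\tau)=\sum_{I\subseteq[m],\ |I|<k}(-1)^{|I|}\prod_{i\in I}\tau_i .
\]
Then $\pi(0)=1$. As $k$ is odd, $\pi(\tau)=\binom{|\tau|-1}{k-1}$ for nonzero $\tau\in\{0,1\}^m$. By \eqref{eq:lucas}, $\pi(\tau)=0$ unless $k$ divides $|\tau|$. Since $k$ divides $m$, the polynomial $\pi p$ vanishes at every small pair. Its degree is at most $e:=2r+k$, and its value at $(0,0)$ is $p(0,0)$. By the choice of $\gamma$,
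\begin{equation}\label{eq:room}
k+Ce\le(2C+1)k\le m/101 .
\end{equation}

{\bf Step C: From few zeros to the origin.} Let $\cP_j$ be the space of polynomial functions on $Y$ of degree at most $j$, with $\cP_{-1}=0$. For $-1\le j\le e$, define a space of functions on $\Omega'\times Y$ by
\[
\cM_j=\sum_{t=0}^jR'_{e-t}\otimes\cP_t .
\]
Note that $0\in\Omega'$, and that $\pi p\in\cM_e$ by Theorem \ref{thm:cert}(b). We show by induction on $j$ that if $\Psi\in\cM_j$ vanishes at all small pairs in $\Omega'\times Y$, then $\Psi(0,0)=0$. This is trivial for $j=-1$, and the case $j=e$ proves the claim.

Let $j\ge0$ and $W=\cP_j/\cP_{j-1}$. Let $W_i\subseteq W$ be spanned by the classes of the products $\zeta(0,y)\,\sigma(y)$, where $\zeta$ is one of the linear forms in $z_i$ and $\sigma\in\cP_{j-1}$. Let $u(w)\in W$ be the class of $\Psi(w,\cdot)$. Then $u\in R'_{e-j}\otimes W$.

Fix $w\in\Omega'$ with $|Z(w)|\le m/101$. Consider the affine forms $\zeta(w,\cdot)$, for $\zeta$ in $z_i$ and $i\in Z(w)$. By \eqref{eq:onto}, they are part of a system of affine coordinates on $Y$. The function $\Psi(w,\cdot)$ vanishes on their common zero set. Write it in these coordinates as a polynomial with all exponents at most $2$. Then every monomial has degree at most $j$ and contains one of these forms. Since $\zeta(w,\cdot)-\zeta(0,\cdot)$ is constant, it follows that
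\[
u(w)\in\sum_{i\in Z(w)}W_i .
\]

By \eqref{eq:room}, Theorem \ref{thm:cert}(d) applies to $u$. Expand each resulting $u_i$ in a basis of $W_i$ chosen from its spanning products. We obtain, for all $w\in\Omega'$,
\[
u(w)=\sum_l a_l(w)\,\bigl[\zeta_l(0,\cdot)\,\sigma_l\bigr].
\]
Here $\sigma_l\in\cP_{j-1}$, the form $\zeta_l$ belongs to $z_{i_l}$ for some $i_l\in[m]$, and $a_l\in R'_{e-j}$ vanishes whenever $\tau_{i_l}=1$. Define
\[
\Psi'(w,y)=\Psi(w,y)-\sum_l a_l(w)\,\zeta_l(w,y)\,\sigma_l(y).
\]
At an admissible pair, each subtracted term is zero: $a_l(w)=0$ if $\tau_{i_l}=1$, and $\zeta_l(w,y)=0$ if $\tau_{i_l}=0$. So $\Psi'$ vanishes at all small pairs in $\Omega'\times Y$. Also $\Psi'(0,0)=\Psi(0,0)$, because $\zeta_l(0,0)=0$.

It remains to check that $\Psi'\in\cM_{j-1}$. Write $\zeta_l(w,y)=\zeta_l(0,y)+\zeta_l(w,0)$. The terms with $\zeta_l(0,y)$ cancel the class of $\Psi$ in $W$. What is left of $\Psi$ after this cancellation lies in $\cM_{j-1}+R'_{e-j}\otimes\cP_{j-1}=\cM_{j-1}$. The terms with $\zeta_l(w,0)$ lie in $R'_{e-j+1}\otimes\cP_{j-1}\subseteq\cM_{j-1}$, by Theorem \ref{thm:cert}(b). The induction hypothesis now gives $\Psi'(0,0)=0$.
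\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:angles}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the code of Section \ref{sec:code} and the map $\iota$ of Lemma \ref{lem:embed}. For $v\in V$, put
\[
x_v=\bigl(\iota(v(P))\bigr)_P\in\{0,1\}^{3|\Sigma|^2n},
\]
and let $X=\{x_v:v\in V\}$. Symbols depend linearly on $v$, so
\begin{equation}\label{eq:dist}
\|x_v-x_{v'}\|^2=\tfrac43|\Sigma|^2F(v-v').
\end{equation}
The set $S$ is nonempty by Theorem \ref{thm:code}(ii), and $0\notin S$ because $k<m$. By Theorem \ref{thm:code}(i), the diameter of $X$ is positive and is attained whenever $v-v'\in S$.

A partition of $X$ into sets of smaller diameter thus gives a partition of $V$ into sets with no difference in $S$. By Lemma \ref{lem:rank} and Theorem \ref{thm:code}(ii),
\[
b(X)\ge\frac12\exp\left(\frac{r^2}{8\dim V}\right),\qquad r=\Omega(m).
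\]
There is an absolute constant $C'$ such that both $3|\Sigma|^2n$ and $\dim V$ are at most $C'm\log^4m$. Given a large $d$, let $m$ be the largest power of $3$ with $C'm\log^4m\le d$, and pad the vectors $x_v$ with zeros. Then $X\subseteq\{0,1\}^d$, $\dim V\le d$ and $r=\Omega(d/\log^4d)$. Hence $b(X)\ge\exp(cd/\log^8d)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:angles}]
Let $D=\mathrm{diam}(X)$, and let $o$ be the mean of $x_v$ over $v\in V$. By \eqref{eq:dist}, the mean of $\|x_v-x_{v'}\|^2$ over $v'$ does not depend on $v$. So all $x_v$ lie at the same distance $\varrho$ from $o$, and this mean equals $2\varrho^2\le D^2$. The vectors
\[
\hat x_v=\frac{\sqrt2}{D}\left(x_v-o,\ \sqrt{D^2/2-\varrho^2}\right)\in\R^{d+1}
\]
satisfy $\langle\hat x_v,\hat x_{v'}\rangle=1-\|x_v-x_{v'}\|^2/D^2$. They are therefore unit vectors with pairwise angles at most $\pi/2$, and two of them are orthogonal exactly when the corresponding points of $X$ realize the diameter. The claim follows from Theorem \ref{thm:main}.
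\end{proof}

\end{document}
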